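# The Worst-Case Rate of the Heavy Ball Method under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Heavy Ball method with step size $\alpha$ and momentum $\beta$ on $L$-smooth, possibly non-convex functions that satisfy the Polyak–Łojasiewicz condition with constant $\mu$. Danilova, Kulakova and Polyak proved convergence with factor $1-\alpha\mu$ in part of the region $\alpha L<1-\beta^2$. We find the order of the true worst-case rate for every momentum, every step size below the critical one, and all sufficiently large $L/\mu$. Up to absolute constants, the convergence factor differs from one by
$$\frac{\mu}{L}\min\Big\{\frac{\alpha L}{1-\beta},\ (1-\beta)\sqrt\delta,\ \delta\Big\},$$
where $\delta$ is a relative stability margin. The convergence estimates follow from Lyapunov functions. The matching examples start from rest. They show that momentum slows the method by a factor of order $1/(1-\beta)$, whatever the step size.

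## 1 Introduction

The Heavy Ball method [1] is the second-order difference equation
$$x_{k+1}=x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1}),\qquad k\ge1,\quad \alpha>0,\quad 0\le\beta<1. \tag{1}$$
For quadratic $f$ the equation is linear, and its rate can be read off from the characteristic roots. We consider instead the class $\mathcal P_{\mu,L}$ of functions, in any finite dimension, that have an $L$-Lipschitz gradient and a finite infimum $f^*$ and satisfy the Polyak–Łojasiewicz (PL) condition [2]
$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*),\qquad 0<\mu\le L. \tag{2}$$
Put $\kappa=L/\mu$. The speed of (1) on this class is described by
$$\rho=\sup_{f,\,x_0,\,x_1}\ \limsup_{k\to\infty}\,(f(x_k)-f^*)^{1/k}.$$

Danilova, Kulakova and Polyak [3, Theorem 3] proved that $\rho\le1-\alpha\mu$ if $\alpha L<1$ and $\beta^2\le(1-\alpha L)(1-\alpha\mu)$. The classical energy argument for non-convex functions covers $\alpha L<2(1-\beta)$ [4, 5]. For $\alpha L$ of order at most $(1-\beta)^2$, the method is known to behave like gradient descent with step $\alpha/(1-\beta)$ [6]. Further PL rates for momentum appear in [7], accelerated local rates under additional differentiability in [8], and sharp rates for $\beta=0$ and a range of step sizes in [9]. The general lower bound of [10] shows that order $\kappa$ iterations are needed, but does not describe the dependence on $\alpha$ and $\beta$.

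Our aim is to determine this dependence. Theorem 1 gives matching upper and lower bounds on $1-\rho$ for large $\kappa$. It improves the rate of [3] by a factor of order up to $1/(1-\beta)$. It covers steps about twice as long as those in [3–5] when $\beta$ is close to one, and it shows how the rate degenerates near the critical step.

The closest work concerns strongly convex functions. Goujaud, Taylor and Dieuleveut [11] introduced cycles on roots of unity. Pasechnyuk-Vilensky and Takáč [12] characterized the worst-case rate through mixtures of rotating sequences and their dual certificates, which are Zames–Falb multipliers (see also [13]). Hernanz [14] found the optimal rate constant. From [12] we borrow the mixtures, the separation argument, and the use of an extra coordinate to start from rest. The new difficulty is that (2) must hold everywhere, not only along the trajectory. Lemma 4 resolves it.

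Section 2 studies rotating solutions of (1) and the critical step size. Section 3 states the main theorem and constructs the slow trajectories. Section 4 builds the Lyapunov functions and proves global convergence. Section 5 lists the remaining questions.

## 2 Rotating solutions of the difference equation

### 2.1 Smooth functions

Replacing $f$ by $(f-f^*)/L$, we assume in all proofs that $L=1$, $f^*=0$ and $\mu=1/\kappa$. We write
$$h=\alpha L,\qquad d=1-\beta,\qquad H=h/d,$$
$$f_k=f(x_k),\quad g_k=\nabla f(x_k),\quad v_k=x_k-x_{k-1},\quad p_k=x_k+g_k,\quad q_k=x_k-g_k.$$
Then (1) becomes
$$hg_k=\beta v_k-v_{k+1}. \tag{3}$$
The signs $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

Smoothness gives $\|g_k\|^2\le2f_k$ and the interpolation inequality [15]
$$f_k-f_j\le I_{j,k}:=\tfrac14\|p_k-q_j\|^2-\tfrac12\|g_j\|^2-\tfrac12\|g_k\|^2. \tag{4}$$
To obtain (4), compare the lower quadratic bound from $x_k$ with the upper quadratic bound from $x_j$ at the point $(p_k+q_j)/2$.

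We construct smooth functions by Lasry–Lions regularization [16].

**Lemma 1.** *Let $E:\mathbb R^n\to\mathbb R$ be such that $\Psi(p)=\frac12\|p\|^2-2E(p)$ is convex, and put $\partial E(p)=\frac12(p-\partial\Psi(p))$. Then*
$$\hat E(x)=\max_p\{E(p)-\tfrac12\|x-p\|^2\}$$
*is 1-smooth and $\hat E\ge E$. Moreover, $g=\nabla\hat E(x)$ if and only if $g\in\partial E(x+g)$, and then $\hat E(x)=E(x+g)-\frac12\|g\|^2$.*

*Proof.* We have $\hat E(x)=\frac12\|x\|^2-\frac12\min_p\{\Psi(p)+\frac12\|p-2x\|^2\}$. So the maximizer is $p=\operatorname{prox}_\Psi(2x)$, and $\nabla\hat E(x)=p-x$. This gradient is 1-Lipschitz because the proximal map is firmly nonexpansive. The last claim is the optimality condition $2x-p\in\partial\Psi(p)$. ∎

The lemma applies to any finite-valued infimum of differentiable functions that satisfy its hypothesis. The gradient of a function attaining the infimum at $p$ then belongs to $\partial E(p)$.

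### 2.2 Waves and symbols

Let $\theta=2\varphi\in(0,\pi]$ and $u=1-\cos\theta$. The *wave* with parameter $u$ is the sequence $x_k=e^{ik\theta}/\sqrt{2u}$ in $\mathbb C=\mathbb R^2$. It has $|v_k|=1$, and (3) forces $hg_k=((1+\beta)u-id\sin\theta)x_k$. Hence
$$|g_k|^2=\Gamma(u):=\frac{d^2+2\beta u}{h^2},\qquad \langle x_k,g_k\rangle=\frac{1+\beta}{2h}. \tag{5}$$
For $u=0$, the wave is the uniform motion $x_k=-k$ on a line.

The *symbol* of a form $\sum b_{jl}\langle v_j,v_l\rangle$ is its value $\sum b_{jl}\cos((j-l)\theta)$ on a wave. By (3), $I_{k,k+m}$ is such a form. Put
$$U_m=\frac{\sin m\varphi}{\sin\varphi},\qquad A_m=U_mU_{m-1}\cos\varphi,\qquad \Lambda=1-2u\Gamma,$$
and note that $|U_m|\le|m|$. Substituting the wave and using $U_{m-1}=U_m\cos\varphi-\cos m\varphi$, we find the symbol of $I_{k,k+m}$:
$$I_m(u)=\frac{\Lambda U_m^2}{4}-\frac{U_m\cos\varphi\cos m\varphi}{H}=\frac{A_m-R_hU_m^2}{H}, \tag{6}$$
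where
$$R_h(u)=1-\frac u2-\frac h{4d}+\frac{u(d^2+2\beta u)}{2hd}.$$
In particular,
$$I_m(0)=\frac{m^2}4-\frac mH,\qquad I_m(u)\ge-\frac1{H^2\Lambda(u)}\quad\text{if }\Lambda(u)>0. \tag{7}$$
The polynomial $R_h$ decreases with $h$, since
$$R_h-R_{h'}=\Big(1-\frac h{h'}\Big)\Big(\frac{h'}{4d}+\frac{u(d^2+2\beta u)}{2hd}\Big). \tag{8}$$

The *resonances* are the points $u_K=1-\cos(2\pi/K)$, $K\ge2$. At these points and at $u=0$, all the $A_m$ are nonnegative. We also have $u_K/u_{K+1}\le3/2$. This is checked directly for $K\le4$, and for $K\ge5$ the ratio is at most $(1+1/K)^2$.

### 2.3 The critical step size

A *certificate* for $h$ is a finite family of weights $w_m\ge0$, $m\in\mathbb Z\setminus\{0\}$, such that
$$F_h(u):=\sum_m w_m(R_hU_m^2-A_m)>0\qquad\text{on }[0,2].$$
For $h\le d$ we have $R_h>0$, so the single weight $w_1=1$ is a certificate. By (8) and continuity, certificates exist exactly for $h$ in an open interval $(0,h_*)$, where $h_*=h_*(\beta)$.

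A certificate forces $R_h(0)>0$ and $R_h(u_K)>0$ for all $K$. The points $u=0$, $2$ and $3/2$ give
$$h_*\le\min\{4d,\ 2(1+\beta),\ h_3\},\qquad h_3=\tfrac12\Big(d+\sqrt{13+10\beta+13\beta^2}\Big)\ge2.3.$$
We define the *stability margin* $\delta$ by
$$\delta=1-h/\bar h,\qquad \bar h=\begin{cases}h_3,&\beta\le1/5,\\ h_*,&\beta>1/5.\end{cases} \tag{9}$$

**Lemma 2.** *If $\beta\le1/5$, then $h_*=\min\{2(1+\beta),h_3\}$. For $d\le h<h_*$ there is a certificate with $\sum mw_m\le1$ and $F_h(u)\ge\delta(2-u)/4$.*

*Proof.* Let $d\le h<\min\{2(1+\beta),h_3\}$. Put $t=2-u$, $b=\beta/(hd)<1/3$, $r_2=R_h(2)>0$ and $r_3=R_h(3/2)$. By (8), $r_3\ge\delta/2$. We have
$$R_h=2r_3t+(2t-1)(bt/2-r_2).$$

Suppose first that $\tau=b/4-r_2\ge0$. Take $w_1=1$ and $w_{-2}=w=2\tau/(1-2\tau)$. Since $U_{-2}^2=2t$ and $A_{-2}=t(2t-1)$,
$$F_h=2r_3t(1+2wt)+(2t-1)\big[(1+2wt)(bt/2-r_2)-wt\big].$$
The square bracket is convex in $t$, negative at $0$ and zero at $1/2$. So it has the sign of $2t-1$. Thus $F_h\ge\delta t$, and $F_h=r_2>0$ at $t=0$.

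If $\tau<0$, take only $w_1=1$. For $t\le1/2$ we again have $R_h\ge\delta t$ and $R_h>0$. Next, $R_{h_3}'(3/2)\le0$, because $d(h_3-d)\ge1.2\ge6\beta$. By convexity, $R_{h_3}\ge0$ on $[0,3/2]$, and (8) gives $R_h\ge\delta/2$ there. ∎

**Lemma 3.** *Let $\beta>1/5$, $s=4\beta/(1+\beta)^2$ and*
$$h_0=(1-\beta)\big(1+s+\sqrt{s^2+3s}\big).$$
*Then $2.9d<h_0\le h_*$ and $h_*/h_0-1\lesssim d^4$. Moreover,*
$$R_{h_*}(u)=\frac{\beta}{h_*d}(u-u_-)(u-u_+),\qquad u_\pm\asymp d^2,\quad u_-\le u_+\le\tfrac32u_-. \tag{10}$$

*Proof.* Direct substitution gives
$$R_{h_0}(u)=\frac\beta{h_0d}(u-\bar u)^2,\qquad \bar u=(1-s)\big(1+\sqrt{1+3/s}\big).$$
Since $s>5/9$, we have $h_0>2.9d$, $\bar u<2$ and $\bar u\asymp d^2$. By (8), $R_h>0$ for $h<h_0$, so $h_*\ge h_0$.

Now $R_{h_*}(\bar u)\le0$, while $R_{h_*}\ge0$ at every resonance. Therefore both roots of $R_{h_*}$ and the point $\bar u$ lie in one interval $[u_{K+1},u_K]$, with $K\asymp1/d$. This proves (10). Finally, (8) at $u_K$ gives $h_*-h_0\le4\beta(u_K-\bar u)^2/h_0\lesssim d^5$. ∎

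For every $\beta$ there is a probability measure $\nu_*$ on $[0,2]$ such that
$$\int I_m\,d\nu_*\ge0\quad\text{for all }m,\qquad\text{when }h=\bar h. \tag{11}$$
For $\beta\le1/5$, take the unit mass at $3/2$. For $\beta>1/5$, there is no certificate at $h_*$. The convex cone generated by the $I_m$ in $C[0,2]$ therefore misses the open cone of negative functions, and the Hahn–Banach and Riesz theorems give $\nu_*$.

## 3 Analysis of the Heavy Ball method

### 3.1 The worst-case rate

For $\alpha L<h_*$, with $\delta$ as in (9), define
$$\Theta=\min\Big\{\frac{\alpha L}{1-\beta},\ (1-\beta)\sqrt\delta,\ \delta\Big\}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For each $\beta\in[0,1)$ and $h=\alpha L>0$ there are $\kappa_0$ and $M$ such that, for all $\kappa\ge\kappa_0$:*

*(a) If $h<h_*$, then for all $f\in\mathcal P_{\mu,L}$, all $x_0,x_1$ and all $k\ge1$,*
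$$f(x_k)-f^*\le M\big(f(x_1)-f^*+L\|x_1-x_0\|^2\big)\,(1-c\,\Theta/\kappa)^k.$$

*(b) If $h<h_*$, then there are $f\in\mathcal P_{\mu,L}$, a start $x_0=x_1$ and $a>0$ such that*
$$f(x_k)-f^*\ge a\,(1-C\,\Theta/\kappa)^k\qquad\text{for all }k.$$

*(c) If $h>h_*$, then $f(x_k)$ grows exponentially for some $f\in\mathcal P_{\mu,L}$ and some start $x_0=x_1$.*

Thus $1-\rho\asymp\Theta/\kappa$. Condition (2) remains true when $\mu$ is decreased, so (a) also gives linear convergence for every $\kappa\ge1$.

At $\alpha L=(1-\beta)^2$, the decrease per step is of order $\alpha\mu/(1-\beta)$, compared with $\alpha\mu$ in [3]. For $\beta=0.9$, the theorem covers all $\alpha L\le0.399$, while [3] requires $\alpha L<0.19$.

The maximum of $\Theta$ over $\alpha$ is of order $1-\beta$. This order is reached throughout $(1-\beta)^2\le\alpha L\le1-\beta$. So for fixed $\beta$ and large $\kappa$, even the best fixed step is slower than gradient descent by a factor of order $1/(1-\beta)$.

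We prove (b) and (c) in this section, and (a) in Section 4.

### 3.2 Construction of slow trajectories

Let $\nu$ be a finite measure on $[0,2]$, let $\Omega=[u_\circ,2]$ with $u_\circ>0$ and $\nu(\Omega)>0$, and let $D\ne0$. Put
$$S_m=\int I_m\,d\nu+mD,\qquad I'_m=\int_\Omega I_m\,d\nu,$$
$$P=\int_\Omega\Big(\frac{1+\beta}{2h}-\Gamma\Big)d\nu,\qquad X^2=\int_\Omega\Big(\frac1{2u}+\frac{1+\beta}h+\Gamma\Big)d\nu.$$

If $\nu$ has finite support, form the orthogonal sum of its waves, each multiplied by the square root of its mass. Then $S_m$ is the slack in (4) at lag $m$ when the function decreases by $D$ per step. Let a prime on a vector denote its projection on the planes with $u\in\Omega$. By (4) and (5),
$$X=\|p_0'\|>\|q_0'\|,\qquad P=\langle g_0',q_0'\rangle,\qquad I'_m=\tfrac12\langle p_0'-p_m',q_0'\rangle. \tag{12}$$
Hence $P\le X^2$ and $I'_m\le X^2$. By approximation, these two bounds hold for every $\nu$.

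**Lemma 4.** *Suppose that $\nu(\{0\})>0$ and that, for some $Q$ with $0\le Q<P$,*
$$S_m>(I'_m-Q)_+^2/X^2\qquad\text{for all }m\ne0. \tag{13}$$
*Then there is a number $\vartheta$ of the same sign as $D$, with*
$$|\vartheta|\le\frac{33\,|D|X^2}{(P-Q)^2},$$
*such that for every sufficiently small $\mu$, some $f\in\mathcal P_{\mu,1}$ with $f^*=0$ has a trajectory with $f_k=(1-\vartheta\mu)^kf_0>0$.*

The function will be a gentle ramp with a small dent near each iterate. All the pieces increase along one vector field, and this gives (2).

*Proof.* We may assume that $\nu$ has finite support. Indeed, by (6) and (7), the $I_m$ are bounded below uniformly in $m$ and $u$. The atom at $0$ therefore ensures (13) for large $|m|$, uniformly over fine discretizations of $\nu$ that keep this atom. The finitely many other inequalities persist by continuity if $\Omega$ and its complement are discretized separately. We prove the bound with $32$ in place of $33$, which leaves room for this approximation.

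*Step 1: the trajectory.* Set
$$\sigma=\frac{P-Q}{2X},\qquad \vartheta=\frac{8D}{\sigma^2},\qquad r=\sqrt{1-\vartheta\mu},\qquad B=\frac D{1-r^2}=\frac{\sigma^2}{8\mu}.$$
Multiply the $k$th point of each planar wave by $r^k$. Replace the uniform motion by the coordinate $z_k=r^k\sqrt{\nu(\{0\})}/(1-r)$. Append one more coordinate, equal to zero, with unit vector $e$.

This defines $x_k$ for $k\in\mathbb Z$. Define $g_k$ by (3), and put $f_k=r^{2k}(B-\frac12\|g_0\|^2)$. Then $x_k=T^kx_0$ and $g_k=T^kg_0$, where $T$ is $r$ times a rotation that fixes the last two coordinates.

As $\mu\to0$ with $m$ fixed, the vectors $x_m-x_0$, $x_m'$ and $g_m$ tend to those of the original sum of waves. Also $B\to\infty$ and $f_0-f_m\to mD$.

*Step 2: the function.* Let $b$ be the vector with $z$-component $B/z(p_0)$, $e$-component $\sigma$, and no other components. It stays bounded as $\mu\to0$. The ramp is
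$$E_\infty(p)=\langle b,p\rangle_+^2/B,\qquad\text{so that}\qquad E_\infty(p_k)=r^{2k}B.$$
For $0\le t\le t_1$, with $t_1$ chosen below, the dents are
$$q(t)=q_0-\min\{t/X,1\}\,q_0'-te,$$
$$E_{0,t}(p)=B-\|g_0\|^2-\sigma t+\tfrac14\|p-q(t)\|^2,\qquad E_{k,t}(p)=r^{2k}E_{0,t}(T^{-k}p).$$
Let $E$ be the infimum of the ramp and all the dents, and let $f=\hat E$. For small $\mu$, all the pieces are nonnegative and satisfy the hypothesis of Lemma 1, and $E_\infty(p)\le\frac14\|p\|^2$. Hence $f$ is 1-smooth and $f\ge f(0)=0$.

The dents act only locally. Suppose that $E_{0,t}(p)\le E_\infty(p)$, and put $y=p-q(t)$. Since
$$\langle b,p\rangle=B+\langle b,y-2g_0\rangle-\sigma t,$$
we obtain
$$\sigma t+\tfrac14\|y\|^2\le M_1(1+\|y\|)+M_1(1+\|y\|^2+t^2)/B,$$
with $M_1$ independent of $\mu$ and $t_1$. For any fixed $t_1$ and small $\mu$, the last term is at most $1+\|y\|^2/8$. Therefore
$$t\le M_2,\qquad\|p-q(t)\|\le M_2, \tag{14}$$
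with $M_2$ independent of $\mu$ and $t_1$. We fix $t_1=M_2+1$.

*Step 3: interpolation.* We claim that $E_{0,t}(p_m)\ge r^{2m}B$ for all $m$ and $t$. The sequence $z(p_m)$ is monotone, and its increments tend to $-\sqrt{\nu(\{0\})}$ as $\mu\to0$. So (14) proves the claim for $|m|>m_0$, with $m_0$ independent of small $\mu$.

For the remaining $m$, put $\tau=\min\{t/X,1\}$. Then
$$E_{0,t}(p_m)-r^{2m}B=(I_{0,m}+f_0-f_m)+\frac\tau2\langle p_m-q_0,q_0'\rangle+\frac{\tau^2}4\|q_0'\|^2+\frac{t^2}4-\sigma t.$$
This is nondecreasing for $t\ge X$, because $X\ge2\sigma$. So let $t\le X$. By (12), $\frac12\langle p_m-q_0,q_0'\rangle\to P-I'_m$.

If $m=0$, the first bracket vanishes and $P>\sigma X$, so the expression is nonnegative for small $\mu$. If $m\ne0$, the expression converges uniformly in $t$ to a limit that is at least
$$S_m-\frac{t(I'_m-Q)}X+\frac{t^2}4\ \ge\ S_m-\frac{(I'_m-Q)_+^2}{X^2}>0.$$
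This proves the claim.

By self-similarity, $E(p_k)=E_{k,0}(p_k)=r^{2k}B$. Since $\nabla E_{k,0}(p_k)=g_k$, Lemma 1 gives $\nabla f(x_k)=g_k$ and $f(x_k)=f_k$.

*Step 4: the PL condition.* Put $n(p)=p'/\|p'\|$, with $n(p)=0$ if $p'=0$, and
$$Y(p)=\frac{\|q_0'\|}X\,n(p)+e.$$
For small $\mu$ we have $\|Y\|^2\le2$. We show that the gradient $\gamma$ of any piece attaining $E(p)$ satisfies
$$\langle\gamma,Y(p)\rangle\ge\sigma\sqrt{E(p)/(2B)}. \tag{15}$$
For the ramp, the left side equals $2\sigma\sqrt{E(p)/B}$.

For a dent, we may take $k=0$ by self-similarity. Then (14) gives $t<t_1$ and $E(p)\le2B$. Since $t$ minimizes $E_{0,t}(p)$, the right derivative in $t$ is nonnegative. This says that $\langle\gamma,Y(q(t))\rangle\ge\sigma$. The field $n$ is monotone, being a subgradient of $p\mapsto\|p'\|$, and $\gamma=\frac12(p-q(t))$. Hence $\langle\gamma,Y(p)\rangle\ge\sigma$, which gives (15).

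By (14) and $\|q_0\|\to\infty$, only finitely many indices $k$ matter near any $p\ne0$. By Danskin's theorem, $\partial E(p)$ is the convex hull of the gradients just considered. So (15) holds on all of $\partial E(p)$.

Given $x$, apply this at $p=x+\nabla f(x)$. Lemma 1 yields
$$\|\nabla f(x)\|^2\ge\frac{\sigma^2}{4B}E(p)=2\mu E(p)\ge2\mu f(x).$$
If $p=0$, the same chain holds because $E(0)=0$. ∎

### 3.3 Slow convergence and unbounded peaks

We now prove Theorem 1(b) and (c). Call $\vartheta$ *realizable* if, for every small $\mu$, some $f\in\mathcal P_{\mu,1}$ has a trajectory with $f_k\ge(1-\vartheta\mu)^kf_0>0$. We first realize $\vartheta\lesssim\Theta$, and arrange the start from rest at the end.

**The bound $H$.** For $f(x)=\mu x^2/2$, the larger characteristic root is $1-H\mu+O(\mu^2)$. So $3H$ is realizable.

**The bound $d$.** If $h<8d^2$, then $H<8d$ and the previous case applies. Otherwise, let $\nu$ have mass $1$ at $u=h/8$ and mass $3$ at $0$. Take $u_\circ=u$, $Q=0$ and $D=(3+\cos^2\varphi)/H$. Then
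$$\Gamma(u)\le\frac3{8h},\qquad \Lambda(u)>0,\qquad P\ge\frac1{8h},\qquad 2uX^2<2.$$
Up to sign, $\sin m\theta/\sin\theta$ is a sum of $|m|$ terms $\cos j\theta$ with $|j|<|m|$. Since $1-\cos j\theta\le|j|\sqrt{2u}$, formula (6) gives
$$S_m\ge\frac34m^2-\frac1H\Big|m-\frac{\sin m\theta}{\sin\theta}\Big|\ge\Big(\frac34-\frac d{2\sqrt h}\Big)m^2>\frac{m^2}2.$$
By (12), $(I'_m)^2/X^2\le\frac14m^2\cdot2uX^2<m^2/2$. So (13) holds, and Lemma 4 realizes $\vartheta\lesssim h/H=d$.

These two bounds suffice when $\delta>\delta_0$, for any fixed absolute constant $\delta_0>0$. Assume now that $\delta\le\delta_0$, with $\delta_0$ small. Then $2\le H\le4$.

We use the following recipe twice. Suppose that a probability measure $\nu_1$ satisfies, for all $m$ and an absolute constant $C_1$,
$$\int I_m\,d\nu_1\ge-C_1\delta m^2,\qquad\int_{[0,u_\circ)}I_m\,d\nu_1\ge-Q. \tag{16}$$
Add mass $\omega=8C_1\delta$ at $0$ and take $D=\omega/H$. By (7),
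$$S_m=\int I_m\,d\nu_1+2C_1\delta m^2>(I'_m-Q)_+\qquad(m\ne0).$$
As $I'_m\le X^2$, this implies (13). If $P>Q$, we therefore realize
$$\vartheta\lesssim\delta X^2/(P-Q)^2. \tag{17}$$

**The bound $d\sqrt\delta$.** It is needed only when $d^2\le\delta$, and then $\beta>1/5$. Let $\nu_1$ be the unit mass at a resonance $u\asymp d\sqrt\delta$, and take $u_\circ=u$ and $Q=0$. By (8) and (10), $R_h(u)\lesssim\delta$. Since $A_m(u)\ge0$, (16) holds. For small $\delta_0$ we have $\Gamma(u)\le1/(4h)$, so $P\gtrsim1/d$ and $X^2\lesssim1/u$. Now (17) gives $\vartheta\lesssim\delta d^2/u\asymp d\sqrt\delta$.

**The bound $\delta$.** Take $\nu_1=\nu_*$ from (11).

If $\beta\le1/5$, take $u_\circ=3/2$ and $Q=0$. Then (16) follows from (8) and (11), and $X\lesssim1$. Also,
$$2h^2P=h(1+\beta)-2d^2-6\beta\ge0.3-3\delta.$$
So (17) gives $\vartheta\lesssim\delta$.

Let $\beta>1/5$. Put $u^*=(u_-+u_+)/2=d(h_*-d)/(4\beta)$ and $y=u/u^*-1$. The case $m=1$ of (11) says that $\int R_{h_*}d\nu_*\le0$. By (10),
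$$\int y^2\,d\nu_*\le\Big(\frac{u_+-u_-}{u_++u_-}\Big)^2\le\frac1{25}. \tag{18}$$
In particular, $\int u^2d\nu_*\lesssim d^4$, so (8) and (11) give the first part of (16).

Take $u_\circ=\epsilon u^*$, where $\epsilon\le1/10$ is a small absolute constant, and let $\zeta=\nu_*([0,u_\circ))$. Then $X^2\lesssim d^{-2}$. On $[0,u_\circ)$, inequality (7) and $H^{-2}\le\Gamma$ give $I_m\ge-\Gamma-C_2\epsilon$, with $C_2$ absolute. So the second part of (16) holds with
$$Q=\int_{[0,u_\circ)}\Gamma\,d\nu_*+C_2\epsilon.$$

On the same interval, $y\le-0.9$, and hence $\frac52(y-\frac15)^2\ge3$. Together with (18), this gives $\zeta\le1/20$ and $\int y\,d\nu_*\le\frac15-3\zeta$. Writing $H_*=h_*/d$, we obtain, with $C_3$ absolute,
$$\frac{2h^2(P-Q)}d\ge\Big[H_*(1+\beta)(1-\zeta)-2d-d(H_*-1)\big(\tfrac65-3\zeta\big)\Big]-C_3(\delta+\epsilon).$$
The bracket is affine in $\zeta$. Its values at $\zeta=0$ and $\zeta=1/20$ are
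$$H_*(2.2\beta-0.2)-0.8d\qquad\text{and}\qquad H_*(2\beta-0.1)-0.95d.$$
Both exceed $0.05$, because $H_*>2.9$ and $\beta>0.2$. For small $\epsilon$ and $\delta_0$ we conclude that $P-Q\gtrsim1/d$. Then (17) gives $\vartheta\lesssim\delta$.

Together, the four bounds realize $\vartheta\lesssim\Theta$.

**Divergence.** If $h_*=2(1+\beta)$, the function $x^2/2$ proves (c). Otherwise $h_*=\bar h$. Multiplying $f$ by a constant smaller than one transfers an example to any larger step, so we may take $h$ just above $\bar h$.

Keep $\nu_*$, $\Omega$ and the definition of $Q$ from the last case. By continuity, we still have $P>Q$. By (8) and (11), $\int I_m\,d\nu_*\ge0$, with strict inequality for $m=1$.

Add a small mass $\omega$ at $0$, and choose $D<0$ with $|D|$ much smaller than $\omega$. Since $H>2$, (7) gives $\omega I_m(0)+mD>0$ for all $m\ne0,1$, and $S_1$ remains positive. After a slight increase of $Q$, we have $S_m>(I'_m-Q)_+$ for all $m\ne0$. Lemma 4 now gives $\vartheta<0$.

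**Starting from rest.** Construct the example for a slightly smaller step $h'$, with PL constant $\mu h/h'$, and multiply it by $h'/h$. We obtain a function $f$ with the same trajectory for the step $h$, with PL constant $\mu$, and with smoothness constant less than one. As $\Theta$ is continuous in $h$, this changes only absolute constants.

Fix $0<\lambda<\min\{1/2,(1-\sqrt\beta)^2/h\}$, and add the term $\lambda y^2/2$ in a new variable started at $y_0=y_1=J>0$. By induction, $y_{k+1}/y_k\in(\sqrt\beta,1-h\lambda]$ for $k\ge1$.

Let $\chi$ be a smooth cutoff that equals $1$ near the origin and is supported in the ball of radius $h\lambda/2$. Define
$$\tilde f(x,y)=f(x)+\frac\lambda2y^2-\frac\beta h\langle v_1,x-x_1\rangle\,\chi\Big(\frac{x-x_1}J,\frac{y-J}J\Big).$$
The last term supplies the missing momentum in the first step and vanishes near all later iterates. So the method started at rest from $(x_1,J)$ follows $(x_k,y_k)$.

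As $J\to\infty$, this term has size $O(J)$, gradient $O(1)$ and Hessian $O(1/J)$. For large $J$, therefore, $\tilde f$ is 1-smooth. On the support of the cutoff we have $0\le\tilde f\le2J^2$ and $\|\nabla\tilde f\|\ge\lambda J/4$. Hence $\tilde f$ satisfies (2) everywhere once $\mu\le\lambda^2/64$. This proves (b) and (c). ∎

## 4 Lyapunov functions for the Heavy Ball method

### 4.1 Construction of the Lyapunov functions

We keep the normalization $L=1$, $f^*=0$.

**Short steps.** Here it suffices to add a gradient–velocity product to an energy like that of [3]. This device is known; see [17] for continuous time and [7] for stochastic momentum. The resulting estimate is explicit and holds for every $\kappa$.

**Theorem 2.** *Let $f\in\mathcal P_{\mu,1}$ and $h\le d$. Put*
$$W_k=f_k+\frac{\beta(1+\beta)}{4h}\|v_k\|^2,\qquad V_k=W_k+\epsilon\beta\langle g_k,v_k\rangle,\qquad\epsilon=\frac{\beta d}{2(2h+d^2)}.$$
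*Then $\frac45W_k\le V_k\le\frac65W_k$ and*
$$V_{k+1}\le\Big(1-\frac\mu8\min\{H,d\}\Big)V_k.$$

*Proof.* The first claim follows from $\|g_k\|^2\le2f_k$, which gives
$$|\epsilon\beta\langle g_k,v_k\rangle|\le\epsilon\sqrt h\,W_k\le W_k/\sqrt{32}.$$
As in [3], the descent lemma and (3) give
$$f_{k+1}+\frac{1-h}{2h}\|v_{k+1}\|^2\le f_k+\frac{\beta^2}{2h}\|v_k\|^2-\frac h2\|g_k\|^2.$$
Since $1-h\ge\beta$, it follows that
$$W_{k+1}\le W_k-\frac{\beta d}{4h}\big(\|v_k\|^2+\|v_{k+1}\|^2\big)-\frac h2\|g_k\|^2.$$
The Lipschitz condition and (3) also give
$$\begin{aligned}\beta\langle g_{k+1},v_{k+1}\rangle-\beta\langle g_k,v_k\rangle&\le\|v_{k+1}\|^2-d\langle g_k,v_{k+1}\rangle-h\|g_k\|^2\\&\le\frac{2h+d^2}{2h}\|v_{k+1}\|^2-\frac h2\|g_k\|^2.\end{aligned}$$
Multiply this by $\epsilon$, add it to the inequality for $W_{k+1}$, and use (2):
$$V_{k+1}\le V_k-\frac{\beta d}{4h}\|v_k\|^2-\mu h(1+\epsilon)f_k.$$
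Finally, $h(1+\epsilon)\ge(d+\beta/6)\min\{H,d\}$. So the decrease is at least $\frac\mu6\min\{H,d\}\,W_k$, and $W_k\ge\frac56V_k$. ∎

**All subcritical steps.** For longer steps we apply (2) at the midpoint $\bar x_k=(x_k+x_{k-1})/2$ instead of an iterate. Put $\gamma=\nabla f(\bar x_k)$. The Lipschitz condition gives
$$\|\gamma\|^2+\|\gamma-g_k-g_{k-1}\|^2-2\langle g_k,g_{k-1}\rangle=\|\gamma-g_k\|^2+\|\gamma-g_{k-1}\|^2\le\tfrac12\|v_k\|^2.$$
Hence
$$\|\nabla f(\bar x_k)\|^2\le G_k:=2\langle g_k,g_{k-1}\rangle+\tfrac12\|v_k\|^2. \tag{19}$$
The symbol of $G_k$ is $G(u)=2(1-u)\Gamma(u)+\frac12$.

Every certificate has $\sum mw_m>0$, because $F_h(0)=\sum w_m(m-Hm^2/4)>0$. We may therefore normalize this sum to one.

**Theorem 3.** *Let $(w_m)_{|m|\le N}$ be a certificate with $\sum mw_m=1$, and let $\eta>0$ satisfy $F_h>\eta HG$ on $[0,2]$. There is a quadratic form $\mathcal Q$ such that*
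$$V_k=\sum_{j=0}^{N-1}a_jf_{k-j}+\mathcal Q(v_{k-N+1},\dots,v_{k+1}),\qquad a_j=\sum_{m>j}(w_m-w_{-m}),$$
*satisfies $0\le V_k\le V_{k-1}$ and $f_k\le MV_{k-1}$ for $k>N$, for every 1-smooth $f\ge0$. If (2) holds with $f^*=0$ and $\mu\le\mu_0$, then*
$$(1+2\eta\mu)V_k\le V_{k-1}.$$
*The form $\mathcal Q$ and the constants $M,\mu_0>0$ depend only on $h,\beta,w,\eta$.*

*Proof.* Let $\Phi_k=\sum_ja_jf_{k-j}$ and $Z_k=\sum_{j=k-N}^{k+1}\|v_j\|^2$. By (4),
$$\Phi_k-\Phi_{k-1}\le J_k:=\sum_{m>0}w_mI_{k-m,k}+\sum_{m<0}w_mI_{k,k+m}.$$
The form $J_k$ has symbol $-F_h/H$. So $J_k+\eta G_k+\varepsilon Z_k$ has a negative symbol for some $\varepsilon>0$.

By the Fejér–Riesz theorem, this symbol equals $-|\sum_{j=0}^{N+1}c_je^{ij\theta}|^2$ with real $c_j$. Thus the form
$$J_k+\eta G_k+\varepsilon Z_k+\Big\|\sum_jc_jv_{k-N+j}\Big\|^2$$
has zero symbol. Each diagonal of its symmetric matrix then sums to zero. Taking partial sums along the diagonals, we can write the form as $\mathcal Q_{k-1}-\mathcal Q_k$, where $\mathcal Q_k=\mathcal Q(v_{k-N+1},\dots,v_{k+1})$. Therefore
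$$V_k\le V_{k-1}-\eta G_k-\varepsilon Z_k, \tag{20}$$
and $G_k\ge0$ by (19). Since $\sum a_j=1$, smoothness and (3) also give
$$|V_k-f_k|+|V_k-f(\bar x_k)|\le M_1Z_k. \tag{21}$$

To prove $V_k\ge0$, fix $k\ge N$ and put
$$E(p)=\min\Big\{\max_{1\le j\le k}\big(f_j+\tfrac12\|g_j\|^2\big),\ \min_{1\le j\le k}\big(f_j-\tfrac12\|g_j\|^2+\tfrac14\|p-q_j\|^2\big)\Big\}.$$
By (4), the $j$th quadratic attains $E(p_j)$. By Lemma 1, $\hat E$ is a bounded, nonnegative, 1-smooth function with the same values and gradients as $f$ at $x_1,\dots,x_k$.

Continue the method on $\hat E$; this does not change $V_k$. The gradients are now bounded, and so are the velocities, since $\beta<1$. By (21), the sequence $V_j$ is bounded below. By (20), $Z_j\to0$. So (21) gives $V_k\ge\lim_jV_j\ge0$.

It follows from (20) that $\varepsilon Z_k\le V_{k-1}$, and (21) gives $f_k\le(1+M_1/\varepsilon)V_{k-1}$. Finally, (2), (19) and (21) give
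$$2\eta\mu V_k\le\eta G_k+2\eta\mu M_1Z_k.$$
With $\mu_0=\varepsilon/(2\eta M_1)$, the last claim follows from (20). ∎

### 4.2 Global convergence

*Proof of Theorem 1(a).* For $H\le1$, apply Theorem 2, since $\Theta\le\min\{H,d\}$.

Let $H>1$. It suffices to find a certificate with
$$\sum mw_m\lesssim1,\qquad F_h\gtrsim\Theta\max\{G,0\}. \tag{22}$$
Indeed, $H\le4$, so Theorem 3 then applies after normalization, with $\eta\asymp\Theta$. By $\|g_k\|^2\le2f_k$ and the descent lemma, each step increases $f_k+\|v_k\|^2$ by at most a constant factor. So $V_N$ and $f_1,\dots,f_N$ are bounded by a constant times $f_1+\|v_1\|^2$, and (a) follows.

*Case $\beta\le1/5$.* The polynomial $G$ has bounded coefficients, and $G(2)<0$ because $h<2(1+\beta)$. Hence $G\lesssim2-u$, and Lemma 2 gives (22).

*Case $\beta>1/5$.* Choose $h'<h_*$ so close to $h_*$ that
$$h'\ge(h+h_*)/2,\qquad h'\ge5d/2,\qquad R_{h'}(0)\le2R_{h_*}(0)\lesssim d^2.$$
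Take a certificate for $h'$. For $m\ne0,1$ we have $h'm^2/(4d)-m\ge m^2/8$. So the condition $F_{h'}(0)>0$ gives
$$\sum_{m\ne1}m^2w_m<8w_1R_{h'}(0).$$
Normalize $w_1=1$. Then $\sum_{m\ne1}m^2w_m\lesssim d^2$, which proves the first part of (22).

We use the same weights for $h$. By (8),
$$F_h\ge F_{h'}+(R_h-R_{h'})\gtrsim\delta\qquad\text{on }[0,2].$$
For $u\ge2u_+$, (10) gives $R_h\ge R_{h_*}\gtrsim u^2/d^2$. Since $A_1=0$ and $|A_m|\le2m^2$, on this range we have
$$F_h\ge R_h-2\sum_{m\ne1}m^2w_m.$$
So there is an absolute constant $C_4$ such that $F_h\gtrsim u^2/d^2$ for $u\ge C_4d^2$.

On the other hand, $G\lesssim1+u/d^2$. For $u\le C_4d^2$, this gives $F_h\gtrsim\delta\max\{G,0\}$. For larger $u$, the geometric mean of the two lower bounds on $F_h$ gives
$$F_h\gtrsim\sqrt\delta\,u/d\gtrsim d\sqrt\delta\,\max\{G,0\}.$$
This proves (22). ∎

## 5 Conclusion

We have determined, up to absolute constants, the worst-case rate of the Heavy Ball method on ill-conditioned PL functions. As the step size grows, the decrease per step first behaves like $\alpha\mu/(1-\beta)$ and then saturates at $(1-\beta)\mu/L$. For large momentum, it next declines like the square root of the stability margin, and finally like the margin itself. Beyond the critical step, the peak is infinite even for a start from rest.

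Several questions remain open. The absolute constants have not been optimized, and the single value $\alpha L=h_*$ is not treated. Apart from Theorem 2, the sharp estimates require $\kappa\ge\kappa_0(\alpha L,\beta)$, so they do not cover parameters that vary with $\kappa$. It would also be interesting to know the worst-case rate in dimensions one and two.

## References

1. B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4 (1964).
2. B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.* 3 (1963).
3. M. Danilova, A. Kulakova, B. Polyak. Non-monotone behavior of the Heavy Ball method. arXiv:1811.00658.
4. S. K. Zavriev, F. V. Kostyuk. Heavy-ball method in nonconvex optimization problems. *Comput. Math. Model.* 4 (1993).
5. P. Ochs, Y. Chen, T. Brox, T. Pock. iPiano: inertial proximal algorithm for nonconvex optimization. *SIAM J. Imaging Sci.* 7 (2014).
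6. Y. Liu, Y. Gao, W. Yin. An improved analysis of stochastic gradient descent with momentum. *NeurIPS* (2020).
7. B. Gess, S. Kassing. Exponential convergence rates for momentum stochastic gradient descent in the overparametrized setting. arXiv:2302.03550.
8. S. Kassing, S. Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality. arXiv:2410.16849.
9. Exact worst-case rates for (proximal) gradient descent under a Polyak–Łojasiewicz inequality. arXiv:2612.26582.
10. P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT* (2023).
11. B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
12. D. Pasechnyuk-Vilensky, M. Takáč. Two answers on heavy-ball dynamics. arXiv:2610.09912.
13. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26 (2016).
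14. M. Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310.
15. A. B. Taylor, J. M. Hendrickx, F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.* 27 (2017).
16. J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55 (1986).
17. B. Polyak, P. Shcherbakov. Lyapunov functions: an optimization theory perspective. *IFAC-PapersOnLine* 50 (2017).
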